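\documentclass[a4paper,11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[british]{babel}
\usepackage[margin=27mm]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Ff}{\mathcal{F}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\LQ}{\mathrm{LQ}}
\newcommand{\OPT}{\mathrm{OPT}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\sat}{sat}

\title{A complexity dichotomy for adapted control of networks driven by fractional Brownian motion and other Gaussian Volterra processes}
\author{Claude}
\date{Autonomous unpublished manuscript}

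\begin{document}
\maketitle

\begin{abstract}
We determine the computational complexity of optimal adapted control for a residual network with additive Gaussian noise. The dynamics are linear, the cost is quadratic and possibly indefinite, the control lies in a polytope, and the drift is small compared with the noise. Under Brownian noise the optimal cost can be approximated in randomised polynomial time. We prove that under fractional Brownian motion with any other rational Hurst exponent the same problem is PSPACE-complete. More generally, for every regular, nondegenerate and computable Gaussian Volterra driver, the problem is solvable in randomised polynomial time if the driver is a martingale and is PSPACE-complete if it is not. Nearly optimal policies of polynomial size exist for martingale drivers and, unless $\mathrm{PSPACE}=\mathrm{MA}$, for no others. The proof uses the memory of the driver to freeze the adjoint process for a short time, and a superconcentrated max-pooling network to neutralise the noise that has already accumulated.
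\end{abstract}

\section{Introduction}\label{sec:intro}

A residual network with noise in every layer is a controlled stochastic system, and training it is a problem of optimal control \cite{ABCS}. Han and Xu \cite{HX} study such networks when the driver is a fractional Brownian motion (fBm) with Hurst exponent $H$. They pose two problems, one over controls adapted to the noise and one over deterministic parameters. For the first they derive a stochastic maximum principle, building on \cite{HHS,HL}, and they point out that memory makes dynamic programming infinite dimensional. Their algorithm and its convergence theorem concern the second. This leaves a basic question: is the adapted problem intrinsically harder under fractional noise, or does it only require a better representation of the past? Much numerical work pursues such representations, through neural rough differential equations \cite{Hoglund}, signatures \cite{AAS} and deep dynamic programming \cite{LOSS}. Infinite dimensionality alone does not answer the question, since the unconstrained fractional regulator can be solved explicitly \cite{KLV}.

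The closest positive results concern Brownian noise, where high dimension need not be an obstacle. Multilevel Picard methods \cite{EHJK,HJK} solve Hamilton--Jacobi--Bellman equations at polynomial cost, without convexity in the state, when the Hamiltonian is Lipschitz in the maximum norm. Hutzenthaler and Nguyen \cite{HN} show that the standard scheme can fail under a Euclidean Lipschitz condition. Beretti et al.\ \cite{BDFJK} obtain polynomial cost in the Euclidean setting with a new scheme, whose main theorem treats nonlinearities with a Lipschitz gradient. The closest negative results are combinatorial. Games against nature \cite{Pap,CFLS}, partially observed decision processes \cite{PT} and multistage programs with decision dependent probabilities \cite{DS} are PSPACE-hard. These reductions store discrete decisions without error, which cannot be done directly when every coordinate is dominated by Gaussian noise. We know of no earlier completeness result that separates fractional from Brownian control.

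The difference between the two cases can be seen in forecasts of the future state. A control shifts the forecasts at all horizons by the same amount, and so does a Brownian innovation. Over a time $\tau$ the control contributes at most $\tau$ and the innovation about $\tau^{1/2}$, so fine decisions are erased. When the driver has memory, an innovation shifts different horizons by different amounts. A signed combination of two horizons then retains the control but reduces the new noise to $\tau^{3/2}$. This does not yet give hardness. The noise accumulated before the interval is of order one in every coordinate, which is far more than the control can undo. The controller therefore faces a randomly perturbed problem, and random perturbations often destroy worst case hardness \cite{ST}. We overcome this by constructing a small linear program whose optimal value is almost deterministic under a Gaussian objective, although its optimal solution always has unit length.

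Our results concern both computation and representation. For computation, we consider linear dynamics in $\R^d$ with a quadratic running cost, a polytope of controls, and a drift of Euclidean norm at most $d^{-\eta}$, where $\eta>0$ is small. All data are explicit rational matrices. Theorem~\ref{thm:main} shows that approximating the optimal cost takes randomised polynomial time when the driver is a martingale, and is PSPACE-complete for every other driver in a broad class of Gaussian Volterra processes. The hard drivers include fBm for each rational $H\ne1/2$ and also the Ornstein--Uhlenbeck process, so neither roughness nor long range dependence is the cause. The hardness statement is the main contribution, while the algorithm is a multilevel Picard scheme with a suitable sample size. For representation, Corollary~\ref{cor:policy} shows that, unless $\mathrm{PSPACE}=\mathrm{MA}$, nearly optimal policies of polynomial size do not exist for the hard drivers. This applies to every architecture evaluated in finite precision, however long it is trained.

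Section~\ref{sec:prelim} introduces the drivers, the game from which we reduce and the pooling networks. Section~\ref{sec:model} defines the control problem, and Section~\ref{sec:algo} gives the upper bounds. Section~\ref{sec:analysis} contains the reduction, the main theorem and its corollaries, including the statement for networks of finite depth. Section~\ref{sec:conclusion} discusses the scope of the results.

We write $|\cdot|$ for the Euclidean norm and $\|\cdot\|_2$ for the norm of $L^2(\PP)$. Constants denoted by $C$ may change from line to line. They depend only on the driver and on $\eta$, and never on the dimension or the instance. For a depth $N$ we put $h=1/N$ and $t_n=nh$. Randomised algorithms succeed with probability at least $2/3$. The class MA consists of the languages whose members have polynomial size certificates that can be checked in randomised polynomial time. The equality $\mathrm{PSPACE}=\mathrm{MA}$ would collapse the polynomial hierarchy.

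\section{Preliminaries}\label{sec:prelim}

This section specifies the class of drivers and collects the two ingredients of the reduction that do not involve control.

\subsection{Volterra Drivers and Fractional Brownian Motion}

Let $W$ be a standard Brownian motion in $\R^d$ with augmented filtration $(\Ff_t)$. A \emph{driver} is a process
\[
Z_t=\int_0^tK(t,s)\,dW_s,\qquad 0\le t\le1,
\]
where the scalar kernel $K$ is the same in every dimension and vanishes for $s\ge t$. We write $Z^0$ for one coordinate of $Z$.

\begin{assumption}[Regularity and nondegeneracy]\label{ass:reg}
The kernel is continuously differentiable on $\{0<s<t<1\}$. There are $\alpha\in(0,1)$ and $C_0\ge1$ such that, for $0\le s<t\le1$,
\begin{equation}\label{eq:lnd}
C_0^{-1}(t-s)^{2\alpha}\le\Var(Z^0_t\mid\Ff_s)\le\EE(Z^0_t-Z^0_s)^2\le C_0(t-s)^{2\alpha}.
\end{equation}
\end{assumption}

\begin{assumption}[Computability]\label{ass:comp}
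Given $n$, one can compute in time polynomial in $n$ a rational step function $K_n$ on a uniform grid of $[0,1]^2$ with $\sup_t\int_0^1(K-K_n)^2(t,s)\,ds\le n^{-2}$.
\end{assumption}

Since $\EE[Z_t\mid\Ff_s]=\int_0^sK(t,x)\,dW_x$, the driver is an $(\Ff_t)$-martingale exactly when $K(t,s)$ does not depend on $t\in(s,1)$.

\begin{lemma}[Fractional Brownian motion]\label{lem:fbm}
For rational $H\in(0,1)$, the fBm $B^H$ satisfies both assumptions with $\alpha=H$. It is a martingale only for $H=1/2$.
\end{lemma}

\begin{proof}
Put $\chi=H-1/2$. By \cite{NVV}, the process $B^H$ has the kernel
\[
K(t,s)=c_H\Bigl[(t/s)^{\chi}(t-s)^{\chi}-\chi s^{-\chi}\int_s^tx^{\chi-1}(x-s)^{\chi}\,dx\Bigr]
\]
and generates the same filtration as $W$. This kernel depends on $t$ unless $\chi=0$. The upper bound in \eqref{eq:lnd} is the defining increment variance. The lower bound follows by conditioning on the larger past in the Mandelbrot--Van Ness representation \cite{MVN}.

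We have $K(t,s)=t^\chi K(1,s/t)$ and $|K(1,s)|\le Cs^{-|\chi|}$ for $s\le1/2$. Hence $\int_0^\nu K(t,s)^2ds\le C\nu^{1-2|\chi|}$ uniformly in $t$. The region $t-s<\nu$ contributes at most $\nu^{2H}$ to the squared norm. Elsewhere the gradient of $K$ is bounded by a fixed power of $1/\nu$, and $K$ can be evaluated by quadrature. This gives Assumption~\ref{ass:comp}.
\end{proof}

Other examples are the Riemann--Liouville kernel $(t-s)^{H-1/2}$ with rational $H$, the Ornstein--Uhlenbeck kernel $e^{-(t-s)}$, and the kernel $1+a(t-s)$ with rational $a>0$. From now on every driver satisfies both assumptions.

\subsection{Games Against Nature}

A \emph{game of size $m$} consists of $m$ nonempty disjunctive clauses in Boolean variables $\pi_1,\dots,\pi_m$, each variable being marked as \emph{chosen} or \emph{random}. The variables are set in order. A player who sees the earlier values sets the chosen ones, and independent fair coins set the random ones. Let $\sat(\pi)$ be the number of satisfied clauses, and let $\OPT$ be its largest achievable expectation. If $\OPT=m$, some strategy satisfies all clauses for every outcome of the coins.

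\begin{lemma}[Gap version of the game]\label{lem:game}
For every language in PSPACE there is a polynomial time map from words to games such that $\OPT=m$ for words in the language and $\OPT\le m-1/2$ for all other words. The size $m$ may be required to exceed any fixed constant.
\end{lemma}

\begin{proof}
By Shamir's theorem \cite{Shamir,Shen}, the language has a polynomial time interactive proof with public fair coins, completeness $1$ and soundness error at most $1/2$. Take the prover's bits as chosen variables and the coins as random variables. Append a chosen variable for each gate of the verifier's final test. Add clauses stating that the gates are evaluated correctly and that the test accepts. A rejected transcript violates at least one clause. Finally, pad with unused variables and tautologies.
\end{proof}

\subsection{Superconcentrated Pooling Networks}

Fix a perfect square $F\ge16$ and put $n_k=(F2^F)^k$. Define $\phi_k:\R^{n_k}\to\R$ by
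\begin{equation}\label{eq:pool}
\phi_0(x)=x,\qquad
\phi_{k+1}(x)=\max_{1\le i\le2^F}\ \frac1{\sqrt F}\sum_{j=1}^F\phi_k(x^{ij}),
\end{equation}
where the $x^{ij}\in\R^{n_k}$ are disjoint blocks of $x$. This is last passage percolation on a hierarchical lattice of the kind studied by Derrida and Griffiths \cite{DG}. The function $\phi_k$ is $1$-Lipschitz, so the Gaussian Poincar\'e inequality bounds its variance by one. We need a much smaller variance, a property called superconcentration \cite{Chatterjee}, together with a mean that is not too large.

\begin{lemma}[Pooling networks]\label{lem:pool}
There is an absolute constant $F$ such that the following holds for every $k\ge0$, with $Q=F^{k/2}$.
\begin{itemize}
\item[(a)] $\phi_k$ is the support function of a polytope $\cP_k$ whose vertices are unit vectors. The set $\{(a,y):0\le a\le1,\ y\in a\cP_k\}$ is a projection of a rational polytope with $O(n_k)$ constraints and $O(n_k)$ variables, all in $[0,1]$.
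\item[(b)] If $G$ is a standard Gaussian vector in $\R^{n_k}$, then
\[
0\le\EE\phi_k(G)\le2Q,\qquad \Var\phi_k(G)\le Q^{-3/2}.
\]
\end{itemize}
\end{lemma}

\begin{proof}
By induction, $\phi_k$ is the maximum of $N_k$ linear forms of norm one, where $N_0=1$ and $N_{k+1}=2^FN_k^F$. Let $\cP_k$ be the convex hull of their coefficient vectors. Attach a variable in $[0,1]$ to each node of the tree of \eqref{eq:pool}. Require the root variable to equal $a$, the variable at a maximum node to equal the sum of those at its children, and the variable at a sum node to equal each of those at its children. By induction, the possible vectors of leaf variables, divided by $Q$, form exactly $a\cP_k$. This proves (a). Moreover $\log_2N_k\le2F^k$, so $0\le\EE\phi_k(G)\le\sqrt{2\ln N_k}\le2Q$.

For the variance we use standard facts about log-concave densities on the line \cite[Section 5]{LV}. They are closed under convolution, and their distribution functions and tail functions are log-concave. There is also an absolute $c_1>0$ with $\EE e^{c_1Y}\le2$ for every log-concave $Y$ of mean zero and variance one. The density of a maximum of independent copies is a constant times the original density times a power of the distribution function. Hence every $\phi_k(G)$ has a positive log-concave density.

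In the rest of this proof $C$ is absolute. Let $T$ be the sum of $F$ independent copies of $\phi_k(G)$, standardised to mean zero and variance one. Let $T^*$ be the maximum of $2^F$ independent copies of $T$. Then
\begin{equation}\label{eq:varrec}
\Var\phi_{k+1}(G)=\Var T^*\cdot\Var\phi_k(G).
\end{equation}
Define $g:(0,\infty)\to\R$ by $\PP(T>g(y))=e^{-y}$. It is the inverse of an increasing convex function, so it is concave. Since $\EE e^{c_1\sqrt F\,T}\le2^F$, Markov's inequality gives $g(F/4)\le\sqrt F/c_1$. The median $g(\ln2)$ is at least $-1$. By concavity, the Lipschitz constant of $g$ on $[F/4,\infty)$ is at most
\[
\frac{g(F/4)-g(\ln2)}{F/4-\ln2}\le\frac C{\sqrt F}.
\]
We may write $T^*=g(E^*)$, where $E^*$ is the maximum of $2^F$ independent standard exponential variables. Since $\Var E^*=\sum_{i\le2^F}i^{-2}\le2$, the variable $g(\max\{E^*,F/4\})$ has variance at most $C/F$. It differs from $T^*$ by $(g(F/4)-T^*)_+$. Separating one copy of $T$ from the others, we find
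\[
\EE\,(g(F/4)-T^*)_+^2\le\EE\,(g(F/4)-T)^2\,\bigl(1-e^{-F/4}\bigr)^{2^F-1}\le\frac CF.
\]
Thus $\Var T^*\le C/F\le F^{-3/4}$ when $F$ is large enough. Iterating \eqref{eq:varrec} proves (b).
\end{proof}

\section{The Controlled Network}\label{sec:model}

We formulate the problem in continuous depth and return to finite depth in Corollary~\ref{cor:depth}.

\subsection{Forward Dynamics and Cost Functional}

An \emph{instance} consists of a nonempty polytope $\cU\subset[0,1]^p$, given by rational inequalities, three matrix valued functions $D,A,R$, and a vector valued function $e$. These are right-continuous step functions on $[0,1]$ with rational values and break points. An admissible control is a progressively measurable process with values in $\cU$. The state and the cost are
\begin{gather}
X_t=\int_0^tD(s)u_s\,ds+Z_t\in\R^d,\label{eq:state}\\
J(u)=\EE\int_0^1\ell(t,X_t,u_t)\,dt,\qquad
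\ell(t,x,u)=\langle x,A(t)x\rangle+\langle u,R(t)x+e(t)\rangle.\label{eq:cost}
\end{gather}
No sign condition is imposed on $A$. The optimal cost is $V=\inf_uJ(u)$. The \emph{size} $S\ge2$ of the instance is an upper bound for its bit length and for the absolute values of its entries. Note that minimising the Hamiltonian over $\cU$ is a linear program.

\subsection{The Computational Problem}

\begin{definition}[Adapted control problem]\label{def:LQ}
Fix a driver $Z$ and $\eta\ge0$. The input of $\LQ(Z,\eta)$ is an accuracy $\varepsilon\in(0,1)$ and an instance that is promised to satisfy
\begin{equation}\label{eq:weak}
|D(t)u|\le d^{-\eta}\qquad\text{for all }t\in[0,1],\ u\in\cU.
\end{equation}
The task is to output $V$ to within $\varepsilon$. Time and space are measured in terms of $S/\varepsilon$. The problem is \emph{PSPACE-hard} if every language in PSPACE can be decided in deterministic polynomial time with calls to it. It is \emph{PSPACE-complete} if it can also be solved in polynomial space.
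\end{definition}

\begin{lemma}[Stability and discretisation]\label{lem:disc}
Let $u$ be admissible.
\begin{itemize}
\item[(a)] Replacing $Z$ in \eqref{eq:state} by a process $Z'$ with $\sup_t\|Z_t-Z'_t\|_2\le\nu\le1$ changes $J(u)$ by at most $S^C\nu$.
\item[(b)] There is an admissible $u^h$, constant and $\Ff_{t_n}$-measurable on each cell $[t_n,t_{n+1})$, with $|J(u^h)-J(u)|\le S^Ch^\alpha$.
\end{itemize}
\end{lemma}

\begin{proof}
Part (a) follows from $|\ell(t,x,u)-\ell(t,x',u)|\le S^C(1+|x|+|x'|)|x-x'|$ and the Cauchy--Schwarz inequality.

For (b), let $u^h$ on each cell be the average of $u$ over the preceding cell, and use a fixed point of $\cU$ on the first cell. Since $D$ has at most $S$ jumps, the state changes by at most $S^Ch$. It remains to compare $\int\langle u^h,\psi\rangle dt$ with $\int\langle u,\psi\rangle dt$, where $\psi=RX+e$. Move the averaging from $u$ to $\psi$. The cells next to a jump or an endpoint contribute at most $S^Ch$. On the other cells, \eqref{eq:lnd} gives $\|\psi_t-\psi_s\|_2\le S^Ch^\alpha$ for $|t-s|\le2h$.
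\end{proof}

\section{Algorithms}\label{sec:algo}

This section proves the two upper bounds. The first holds for every driver, and the second uses the martingale property.

\subsection{Polynomial Space for Every Driver}

\begin{lemma}[Polynomial space]\label{lem:pspace}
The problem $\LQ(Z,0)$ can be solved in polynomial space.
\end{lemma}

\begin{proof}
Take a step approximation $K'$ from Assumption~\ref{ass:comp} with error $(\varepsilon/S)^C$, and refine its grid to a sufficiently large polynomial number $N$ of cells. On $[t_n,t_{n+1})$ replace $Z_t$ by $\int_0^{t_n}K'(t_n,s)\,dW_s$. Next replace each increment $W_{t_{n+1}}-W_{t_n}$ by a rational quantile rounding $w_n$, which is uniform on a finite set and has polynomial bit length. By Lemma~\ref{lem:disc}, these changes and the restriction to piecewise constant controls alter $V$ by at most $\varepsilon/4$.

With a further error of $\varepsilon/4$ we may restrict each control value to the points of $\cU$ of a suitable polynomial bit length. Indeed, any point is a convex combination of $p+1$ vertices, and the weights can be rounded. Since $w_n$ is independent of $\Ff_{t_n}$, backward induction writes the resulting value as
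\[
\min_{u_0}\EE_{w_0}\min_{u_1}\EE_{w_1}\cdots\min_{u_{N-1}}\EE_{w_{N-1}}
\]
applied to an explicit quadratic polynomial. Depth first evaluation with polynomially many digits uses polynomial space.
\end{proof}

\subsection{Polynomial Time for Martingale Drivers}

We use the multilevel Picard scheme of Hutzenthaler, Jentzen and Kruse \cite{HJK} with a sample size that grows with the dimension. The point is that the dimension enters the sampling error but not the bias.

\begin{theorem}[Martingale drivers]\label{thm:mart}
Let $Z$ be a martingale. For $\eta>0$, the problem $\LQ(Z,\eta)$ can be solved in randomised time $(S/\varepsilon)^C$. For $\eta=0$ it can be solved in randomised time $(S/\varepsilon)^{C\log(2d)}$.
\end{theorem}

\begin{proof}
We have $K(t,s)=\kappa(s)$. Additivity of the variance forces $\alpha=1/2$ in \eqref{eq:lnd}, so $C_0^{-1}\le\kappa^2\le C_0$. We may assume $\kappa>0$. By Lemma~\ref{lem:disc}(a) we may replace $\kappa$ by a rational step function with values in $[C^{-1},C]$. Since $\EE|X_t|^4\le S^C$ for all controls, we may also clip the coordinates of $x$ inside $\ell$ at a level $(S/\varepsilon)^C$. These changes alter each $J(u)$ by at most $\varepsilon/10$. Afterwards $\ell$ and its Lipschitz constant in $x$ are bounded by some $L\le(S/\varepsilon)^C$.

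Put $\beta=d^{-\eta}$ and
\[
f(t,x,z)=\min_{u\in\cU}\bigl\{\langle D(t)u,z\rangle+\ell(t,x,u)\bigr\}.
\]
This function is $\beta$-Lipschitz in $z$ and is evaluated by linear programming. Between consecutive break points the value function $v$ is a classical solution of
\[
\partial_tv+\tfrac12\kappa^2\Delta v+f(t,x,\nabla v)=0,
\]
and $v(1,\cdot)=0$ \cite[Chapter VI]{FR}. Its gradient $P=\nabla v$ satisfies $|P|\le L$.

Given $(t,x)$, draw independently a uniform $U\in(0,1)$ and a standard Gaussian vector $G$, and set
\[
s=t+(1-t)U^2,\quad \varsigma^2=\int_t^s\kappa^2,\quad y=x+\varsigma G,\quad
w=\frac{2\sqrt{(1-t)(s-t)}}{\varsigma}\,G.
\]
Differentiating the heat kernel in Duhamel's formula gives
\begin{equation}\label{eq:duhamel}
P(t,x)=\EE\bigl[w\,f(s,y,P(s,y))\bigr].
\end{equation}
Let $M=\lceil64d/\beta^2\rceil$ and $P_0=0$. Define recursively
\[
P_k(t,x)=\sum_{l=0}^{k-1}\operatorname{Av}_{M^{k-l}}\Bigl[w\bigl(f(s,y,P_l(s,y))-\mathbf 1_{l\ge1}f(s,y,P_{l-1}(s,y))\bigr)\Bigr].
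\]
Here $\operatorname{Av}_n$ is an average of $n$ independent copies, and every recursive call uses fresh randomness.

For $\lambda>0$ let $E_k=\sup_{t,x}e^{-\lambda(1-t)}\|P_k(t,x)-P(t,x)\|_2$. For each unit vector $a$,
\[
\EE\bigl[\langle w,a\rangle^2e^{-2\lambda(s-t)}\bigr]\le C(1-t)\int_0^1e^{-2\lambda(1-t)z^2}dz\le C\lambda^{-1/2}.
\]
Fix a constant $\lambda$ that makes this at most $1/64$. The expectation of $P_k$ telescopes to $\EE[wf(s,y,P_{k-1}(s,y))]$. Testing against unit vectors and using \eqref{eq:duhamel}, we see that its weighted bias is at most $\beta E_{k-1}/8$. For the sampling error we sum the same estimate over an orthonormal basis. This gives, for some constant $C_1\ge1$,
\[
E_k\le\frac\beta8E_{k-1}+C_1L\sqrt d\,M^{-k/2}+\frac{\beta\sqrt d}8\sum_{l=1}^{k-1}M^{-(k-l)/2}(E_l+E_{l-1}).
\]
We claim that $E_k\le C_1L(\beta/2)^k$. This holds for $k=0$. Since $M^{-1/2}\le(\beta/2)/(4\sqrt d)$, the induction hypothesis bounds the three terms by $1/4$, $1/4$ and $1/6$ times $C_1L(\beta/2)^k$. This proves the claim.

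By a second induction, one evaluation of $P_k$ uses at most $(5M)^k$ evaluations of $f$. An error of $\varepsilon/100$ in $P$ is therefore reached with at most
\[
5M\,(CL/\varepsilon)^{\log(5M)/\log(2/\beta)}
\]
evaluations. The exponent is bounded for $\eta>0$ and is at most $C\log(2d)$ for $\eta=0$. Finally, $v(0,0)=\EE f(U,Z_U,P(U,Z_U))$, which we estimate by averaging $C(L/\varepsilon)^2$ samples with $P_k$ in place of $P$.

The recursion has logarithmic depth. Except with small probability, all Gaussian samples are polynomially bounded and all sampled times stay an inverse polynomial distance, in the number of samples, away from the discontinuities of the sampling maps. Hence a number of binary digits polynomial in the running time suffices.
\end{proof}

\section{Complexity Analysis}\label{sec:analysis}

We now simulate a game against nature by a control problem. Until the main theorem, $Z$ is a fixed driver that is not a martingale.

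\subsection{Freezing the Adjoint Process}

For the running cost $-c(t)|x|^2$, the adjoint process at a time $s$ before the support of $c$ is $-2\,\EE[\int c(t)X_t\,dt\mid\Ff_s]$. Up to the factor $-2$, the contribution of the noise is the martingale
\begin{equation}\label{eq:zeta}
\zeta_s=\EE\Bigl[\int_0^1c(t)Z_t\,dt\Bigm|\Ff_s\Bigr]=\int_0^s\Gamma(x)\,dW_x,\qquad
\Gamma(s)=\int_0^1c(t)K(t,s)\,dt.
\end{equation}
The next lemma makes $\phi_k(\zeta_s)$ deterministic on a short interval, up to an error much smaller than the length of that interval.

\begin{lemma}[Frozen adjoint]\label{lem:freeze}
There is a rational $s_0\in(0,1)$ with the following property. For every sufficiently large integer $1/\rho$, one can compute in time polynomial in $1/\rho$
\begin{itemize}
\item a rational step function $c$ supported in $(s_0+\rho^{20},1)$, with $|c|\le C$ and $\int c=1$, and
\item a depth $k$ with $F^{k/2}\le\rho^{-33}$,
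\end{itemize}
such that, in dimension $n_k$ and with $\mu=\EE\phi_k(\zeta_{s_0})$,
\begin{equation}\label{eq:freeze}
\EE\bigl|\phi_k(\zeta_s)-\mu\bigr|\le C\rho^{24},\qquad s_0\le s\le s_0+\rho^{20}.
\end{equation}
\end{lemma}

\begin{proof}
The kernel is continuous and depends on $t$. Hence there are a rational $s_0$ and disjoint closed rational intervals $T_1,T_2\subset(s_0,1)$ over which $K(\cdot,s_0)$ has different averages $k_1,k_2$. Put $\theta^*=k_2/(k_2-k_1)$, so that $\theta^*k_1+(1-\theta^*)k_2=0$. Let $\tau=\rho^{20}$.

The average of $K_n$ over $T_i\times[s_0,s_0+\nu]$ is within $C\nu+n^{-1}\nu^{-1/2}$ of $k_i$. We can therefore compute a rational $\theta$ with $|\theta-\theta^*|\le\tau^2$ in polynomial time. Set
\[
c=\theta\,\frac{\mathbf 1_{T_1}}{|T_1|}+(1-\theta)\,\frac{\mathbf 1_{T_2}}{|T_2|}.
\]
Then $|\Gamma(s_0)|\le C\tau^2$, and $\Gamma$ is Lipschitz near $s_0$. Hence $|\Gamma|\le C\tau$ on $[s_0,s_0+\tau]$. With $\sigma(s)^2=\int_0^s\Gamma^2$, we obtain on this interval
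\begin{equation}\label{eq:cubic}
0\le\sigma(s)^2-\sigma(s_0)^2\le C\tau^3.
\end{equation}
The vector $\zeta_s$ has the law of $\sigma(s)G$, and $\phi_k$ is positively homogeneous. Lemma~\ref{lem:pool} therefore gives
\begin{equation}\label{eq:twoerr}
\EE|\phi_k(\zeta_s)-\mu|\le\sigma(s)\,Q^{-3/4}+2Q\,\bigl(\sigma(s)-\sigma(s_0)\bigr),\qquad Q=F^{k/2}.
\end{equation}

Let $\sigma^*$ be the value of $\sigma(s_0)$ when $\theta=\theta^*$. It does not depend on $\rho$, and $|\sigma(s_0)-\sigma^*|\le C\tau^2$. If $\sigma^*>0$, then \eqref{eq:cubic} gives $\sigma(s)-\sigma(s_0)\le C\tau^3$. Choosing the least $k$ with $Q\ge\rho^{-32}$ bounds \eqref{eq:twoerr} by $C(\rho^{24}+\rho^{28})$. If $\sigma^*=0$, then $\sigma(s)\le C\tau^{3/2}$, and the choice $k=0$ bounds \eqref{eq:twoerr} by $C\rho^{30}$.
\end{proof}

\subsection{The Control Problem Associated with a Game}\label{sec:construction}

Fix integers $q\ge17/\alpha$ and $q'\in[21\alpha q+8,\ 22\alpha q-8]$. Given a game of sufficiently large size $m$, set
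\begin{equation}\label{eq:param}
\rho=m^{-q},\qquad \delta=\rho^{22},\qquad r=\rho\delta=\rho^{23},\qquad
\omega=m^{-q'},\qquad \Theta=\frac{m^5r^2}{\omega^2\delta}.
\end{equation}
The choice of $q'$ ensures that
\begin{equation}\label{eq:scales}
\delta^\alpha\le m^{-8}\omega,\qquad \rho^{21\alpha}\ge m^8\omega.
\end{equation}
Take $s_0,c,k,\mu$ from Lemma~\ref{lem:freeze}. The control acts only in the $2m$ \emph{slots}
\[
I_j=[s_j,s_j+\delta),\qquad s_j=s_0+2j\rho^{21},\qquad 1\le j\le2m,
\]
all of which lie in $[s_0,s_0+\rho^{20}]$.

\smallskip\noindent\emph{State.} The state consists of one uncontrolled scalar $x^0$ and $2m^2$ \emph{registers} $x^\nu\in\R^{n_k}$. A register is indexed by $\nu=(i,l,b)$, where $i$ is a variable, $l$ is a clause and $b\in\{0,1\}$.

\smallskip\noindent\emph{Controls.} In each slot the controller selects weights $a_\nu\in[0,1]$ and vectors $y^\nu\in a_\nu\cP_k$. Register $\nu$ then has drift $\rho y^\nu$. The weights are restricted as follows, and all weights not mentioned are zero.
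\begin{enumerate}
\item In slot $i\le m$, the controller selects $\pi\in[0,1]$. For every clause $l$ we have $a_{(i,l,1)}=\pi$ and $a_{(i,l,0)}=1-\pi$.
\item If variable $i$ is random, the controller also selects in slot $i$ a probability vector $(w_\gamma)$ on the grid $\mathbb G=\omega\mathbb Z\cap[-m^4,m^4]$. The number $\pi$ must equal the mass of the odd multiples of $\omega$.
\item In slot $m+l$, the weights form a probability vector on those registers $(i,l,b)$ for which setting variable $i$ to $b$ satisfies clause $l$.
\end{enumerate}
By Lemma~\ref{lem:pool}(a), these conditions define for each slot a polytope of polynomial size. We take $\cU$ to be the product of these polytopes, and $D(t)$ reads the factor belonging to the current slot.

\smallskip\noindent\emph{Cost.} The running cost is
\begin{equation}\label{eq:hardcost}
\ell(t,x,u)=-c(t)\sum_\nu|x^\nu|^2+\Theta\sum_{i\text{ random}}\mathbf 1_{I_i}(t)\sum_{\gamma\in\mathbb G}w_\gamma\,(x^0-\gamma)^2.
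\end{equation}
It has the form \eqref{eq:cost} because $\sum_\gamma w_\gamma=1$. The first term rewards a clause for writing to a register that a variable has already used. The second ties each random variable to the parity of the grid point nearest to $x^0$.

The instance has size polynomial in $m$ and can be constructed in polynomial time. Its dimension is $d=2m^2n_k+1$. Since $n_k$ is a fixed power of $F^{k/2}\le\rho^{-33}$, we have $d\le\rho^{-C_2}$ with $C_2$ absolute. The drift has norm at most $\rho\sqrt m\le\rho^{1/2}$. Hence \eqref{eq:weak} holds with the absolute constant
\begin{equation}\label{eq:eta0}
\eta_0=\frac1{2C_2}.
\end{equation}

\subsection{Estimates for the Optimal Cost}

For a random variable $i$, let $\gamma_i\in\mathbb G$ be the grid point nearest to $Z^0_{s_i}$, and let $\pi_i^\circ\in\{0,1\}$ be the parity of $\gamma_i/\omega$. Given a control, let $\pi_i$ be the time average of $\pi$ over $I_i$ for each $i\le m$. For random $i$, define the excess cost
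\[
\Xi_i=\Theta\int_{I_i}\Bigl(\sum_\gamma w_\gamma(t)(Z^0_t-\gamma)^2-\min_{\gamma\in\mathbb G}(Z^0_t-\gamma)^2\Bigr)dt\ \ge0.
\]

\begin{lemma}[Coins]\label{lem:coins}
Let $i$ be a random variable of the game.
\begin{itemize}
\item[(a)] $\EE\,\bigl|\PP(\pi_i^\circ=1\mid\Ff_{s_i-\rho^{21}})-\tfrac12\bigr|\le Cm^{-8}$.
\item[(b)] Every control satisfies $\EE\,\Xi_i\ge2mr^2\bigl(\EE|\pi_i-\pi_i^\circ|-Cm^{-4}\bigr)$.
\item[(c)] If $w$ is the point mass at $\gamma_i$ throughout $I_i$, then $\EE\,\Xi_i\le Cr^2m^{-3}$.
\end{itemize}
\end{lemma}

\begin{proof}
Given $\Ff_{s_i-\rho^{21}}$, the variable $Z^0_{s_i}/\omega$ is Gaussian with standard deviation at least $m^8/C$, by \eqref{eq:lnd} and \eqref{eq:scales}. Its density has total variation at most $Cm^{-8}$. The density of its residue modulo $2$ is thus within $Cm^{-8}$ of $1/2$. Chebyshev's inequality gives $\PP(|Z^0_{s_i}|>m^4)\le Cm^{-8}$, and (a) follows.

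Fix $t\in I_i$ and put $\Delta=Z^0_t-Z^0_{s_i}$, so that $\|\Delta\|_2\le C\omega m^{-8}$. Outside an event of probability $Cm^{-4}$, we have $|\Delta|\le\omega m^{-4}$ and $Z^0_{s_i}$ is at distance at least $2\omega m^{-4}$ from every midpoint of the grid. In that case $\gamma_i$ is also the grid point nearest to $Z^0_t$, and the squared distance to any other grid point is larger by at least $2\omega^2m^{-4}$. The mass of $w(t)$ on the wrong parity is $|\pi(t)-\pi_i^\circ|$. Integrating over $I_i$ and using $2\Theta\omega^2m^{-4}\delta=2mr^2$ proves (b).

For (c), let $\gamma'$ be the grid point nearest to $Z^0_t$. Then $|\gamma'-\gamma_i|\le|\Delta|+\omega$. Since $\gamma_i$ is nearest to $Z^0_{s_i}$,
\[
(Z^0_t-\gamma_i)^2-(Z^0_t-\gamma')^2\le2\Delta(\gamma'-\gamma_i)\le2|\Delta|(|\Delta|+\omega).
\]
Therefore $\EE\,\Xi_i\le C\Theta\delta\omega^2m^{-8}=Cr^2m^{-3}$.
\end{proof}

Define the reference cost
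\begin{equation}\label{eq:Vbar}
\begin{aligned}
\bar V={}&J_0-2r(m^2+m)\mu-r^2(m^2+3m),\\
J_0={}&-\int_0^1c(t)\sum_\nu\EE|Z^\nu_t|^2\,dt+\Theta\sum_{i\text{ random}}\int_{I_i}\EE\min_{\gamma\in\mathbb G}(Z^0_t-\gamma)^2\,dt.
\end{aligned}
\end{equation}
It depends on $m$ and on which variables are random, but not on the clauses.

\begin{lemma}[The optimal cost encodes the game]\label{lem:value}
The instance of Section~\ref{sec:construction} satisfies
\begin{equation}\label{eq:lower}
V\ge\bar V+2r^2(m-\OPT)-Cr^2/m.
\end{equation}
If $\OPT=m$, then also $V\le\bar V+Cr^2/m$.
\end{lemma}

\begin{proof}
Let $Y^\nu=\rho\sum_j\int_{I_j}y^\nu_s\,ds$ be the total displacement of register $\nu$. On the support of $c$ we have $X^\nu_t=Y^\nu+Z^\nu_t$. Expanding the square in \eqref{eq:hardcost}, and using $\int c=1$, adaptedness and \eqref{eq:zeta}, we obtain the identity
\begin{equation}\label{eq:decomp}
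J(u)=J_0-2\mathcal L(u)-\EE\sum_\nu|Y^\nu|^2+\sum_{i\text{ random}}\EE\,\Xi_i,
\end{equation}
where
\[
\mathcal L(u)=\rho\sum_{j=1}^{2m}\int_{I_j}\sum_\nu\EE\langle y^\nu_s,\zeta^\nu_s\rangle\,ds.
\]

\emph{The linear term.} We have $\langle y^\nu_s,\zeta^\nu_s\rangle\le a_\nu(s)\phi_k(\zeta^\nu_s)$. The sum $\sum_\nu a_\nu(s)$ equals $m$ in each of the first $m$ slots and $1$ in each of the others. Since $0\le a_\nu\le1$, the estimate \eqref{eq:freeze} gives, for every control,
\begin{equation}\label{eq:linear}
\mathcal L(u)\le r(m^2+m)\mu+Cm^3r\rho^{24}\le r(m^2+m)\mu+Cr^2/m.
\end{equation}

\emph{The quadratic term.} Let $\bar a^j$ be the time average of the weight vector over $I_j$. As $\cP_k$ lies in the unit ball, $|Y^\nu|\le r\sum_j\bar a^j_\nu$. The vectors $\bar a^1,\dots,\bar a^m$ have disjoint supports and squared norms at most $m$. The vectors $\bar a^{m+1},\dots,\bar a^{2m}$ have disjoint supports and squared norms at most one.

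Extend $\sat$ multilinearly to $[0,1]^m$. Thus $\sat(\pi)$ is the expected number of satisfied clauses when the variables are independent with means $\pi_1,\dots,\pi_m$. The number $\sum_{i\le m}\langle\bar a^i,\bar a^{m+l}\rangle$ is a weighted average of the probabilities of the literals of clause $l$. It is therefore at most the probability of that clause. Consequently
\begin{equation}\label{eq:quadratic}
\sum_\nu|Y^\nu|^2\le r^2\bigl(m^2+m+2\sat(\pi)\bigr).
\end{equation}

\emph{Comparison with the game.} Put $\pi_i^\circ=\pi_i$ for chosen variables. The function $\sat$ is $m$-Lipschitz in each coordinate. Combining \eqref{eq:decomp}--\eqref{eq:quadratic} with Lemma~\ref{lem:coins}(b), we get
\begin{equation}\label{eq:almost}
J(u)\ge\bar V+2r^2\bigl(m-\EE\sat(\pi^\circ)\bigr)-Cr^2/m.
\end{equation}
Let $\Psi_i$ be the value of the game given its first $i$ variables, extended multilinearly. Then $\Psi_0=\OPT$ and $\Psi_m=\sat$. If variable $i$ is chosen, $\Psi_i\le\Psi_{i-1}$ at all Boolean points and hence on the whole cube. If it is random,
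\[
\Psi_i(\pi^\circ_{\le i})-\Psi_{i-1}(\pi^\circ_{<i})=\bigl(\pi_i^\circ-\tfrac12\bigr)\bigl(\Psi_i(\pi^\circ_{<i},1)-\Psi_i(\pi^\circ_{<i},0)\bigr).
\]
The last factor is bounded by $m$. It is $\Ff_{s_i-\rho^{21}}$-measurable, because all earlier slots have ended by that time. By Lemma~\ref{lem:coins}(a), the increment has expectation at most $Cm^{-7}$. Summing over $i$ gives $\EE\sat(\pi^\circ)\le\OPT+Cm^{-6}$, and \eqref{eq:lower} follows from \eqref{eq:almost}.

\emph{A good control when $\OPT=m$.} At time $s_0$ choose, for each register, a vertex $v^\nu$ of $\cP_k$ maximising $\langle\cdot,\zeta^\nu_{s_0}\rangle$. In every slot use $y^\nu=a_\nu v^\nu$. In the slot of a random variable $i$ take $w$ to be the point mass at $\gamma_i$. Set the chosen variables according to a strategy that always satisfies all clauses. In the slot of a clause put all weight on the register of a true literal.

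The weights depend only on $Z^0$, so they are independent of the noise in the registers. Since $\zeta^\nu$ is a martingale, $\EE\langle y^\nu_s,\zeta^\nu_s\rangle=\mu\,\EE a_\nu(s)$. Hence $\mathcal L(u)=r(m^2+m)\mu$. The vertices are unit vectors, so $m$ registers have $|Y^\nu|=2r$ and another $m^2-m$ have $|Y^\nu|=r$. Thus $\sum_\nu|Y^\nu|^2=r^2(m^2+3m)$. Now \eqref{eq:decomp} and Lemma~\ref{lem:coins}(c) give $J(u)\le\bar V+Cr^2/m^2$.
\end{proof}

\subsection{Main Theorem}

\begin{theorem}[Complexity dichotomy]\label{thm:main}
There is an absolute constant $\eta_0>0$ such that the following holds for every driver $Z$ satisfying Assumptions~\ref{ass:reg} and~\ref{ass:comp} and every $0<\eta\le\eta_0$.
\begin{itemize}
\item[(a)] If $Z$ is a martingale, then $\LQ(Z,\eta)$ can be solved in randomised polynomial time.
\item[(b)] If $Z$ is not a martingale, then $\LQ(Z,\eta)$ is PSPACE-complete.
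\end{itemize}
In particular, (a) applies to $B^{1/2}$ and (b) applies to $B^H$ for every rational $H\ne1/2$. For $\eta=0$, part (b) is unchanged and part (a) holds with quasi-polynomial time.
\end{theorem}

\begin{proof}
Part (a) is Theorem~\ref{thm:mart}, and the upper bound in (b) is Lemma~\ref{lem:pspace}. For hardness, take $\eta_0$ from \eqref{eq:eta0} and map a given word to a game by Lemma~\ref{lem:game}. Form a second game with the same variables and with every clause replaced by a tautology. Let $V$ and $V'$ be the optimal costs of the two associated instances. Both satisfy \eqref{eq:weak} for all $0\le\eta\le\eta_0$, and they have the same reference cost $\bar V$.

By Lemma~\ref{lem:value}, $|V'-\bar V|\le Cr^2/m$. If the word belongs to the language, then $V-V'\le Cr^2/m$. Otherwise $V-V'\ge r^2-Cr^2/m$. For $m$ larger than a constant, two calls with accuracy $\varepsilon=r^2/10$ distinguish the cases. This accuracy is inverse polynomial in $m$. The statement about fBm follows from Lemma~\ref{lem:fbm}.
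\end{proof}

A \emph{circuit policy} is a control that is constant on the cells of a uniform grid, and whose value on $[t_n,t_{n+1})$ is a point of $\cU$ computed by a Boolean circuit from finitely many binary digits of $W_{t_1},\dots,W_{t_n}$. Its size is the total number of cells, input bits and gates. We say that $Z$ \emph{admits small policies} if every input of $\LQ(Z,\eta_0)$ has a circuit policy of size at most $(S/\varepsilon)^C$ and cost at most $V+\varepsilon$. The passage from hardness to the nonexistence of small policies follows an idea of Papadimitriou and Tsitsiklis \cite{PT}.

\begin{corollary}[Size of nearly optimal policies]\label{cor:policy}
Every martingale driver admits small policies. If any other driver admits small policies, then $\mathrm{PSPACE}=\mathrm{MA}$.
\end{corollary}

\begin{proof}
Let $Z$ be a martingale, and use the notation and the modified problem from the proof of Theorem~\ref{thm:mart}. On $[t_n,t_{n+1})$ apply a minimiser in the definition of $f(t_n,X_{t_n},P_k(t_n,X_{t_n}))$. By It\^o's formula, the excess cost is the expected integral of $\langle Du,P\rangle+\ell-f(\cdot,\cdot,P)$ along the trajectory. On cells without a break point, the integrand is at most
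\[
2\,|P(t,X_t)-P_k(t_n,X_{t_n})|+2L\,|X_t-X_{t_n}|.
\]
On the other cells it is at most $4L$. Since the source term in Duhamel's formula is bounded by $2L$, heat kernel estimates give
\[
|P(t,x)-P(t',x')|\le CLd\,\bigl(|x-x'|^{1/2}+|t-t'|^{1/4}\bigr).
\]
A polynomially fine grid and polynomially many digits thus make the expected excess cost at most $\varepsilon/2$. Some fixed choice of the random bits does at least as well as the average. This choice gives a circuit policy of polynomial size.

Now suppose that $Z$ is not a martingale and admits small policies. Given a word, form the instance of Section~\ref{sec:construction} and take a circuit policy as the certificate. The verifier replaces any output outside $\cU$ by a fixed point of $\cU$. By Assumption~\ref{ass:comp} and Lemma~\ref{lem:disc}(a), it can estimate the cost of the policy and the expectations in \eqref{eq:Vbar} by sampling. It thereby obtains $J(u)-\bar V$ to within $r^2/10$ in randomised polynomial time. By Lemma~\ref{lem:value}, words in the language have a polynomial size certificate with $J(u)-\bar V\le r^2/4$. For other words every policy has $J(u)-\bar V\ge3r^2/4$. Hence $\mathrm{PSPACE}\subset\mathrm{MA}$.
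\end{proof}

We finally return to finite depth. Let $\xi_n^H=h^{-H}(B^H_{t_{n+1}}-B^H_{t_n})$ and consider
\begin{equation}\label{eq:network}
X_{n+1}=X_n+hD(t_n)u_n+h^H\xi_n^H,\qquad X_0=0.
\end{equation}
This is the network of \cite{HX} with a vector valued driver and diffusion coefficient $h^{H-1/2}I$. Let $V_N$ be the infimum of $h\sum_{n<N}\EE\,\ell(t_n,X_n,u_n)$ over controls $u_n\in\cU$ that are functions of $\xi_0^H,\dots,\xi_{n-1}^H$.

\begin{corollary}[Deep fractional networks]\label{cor:depth}
Let $H$ be rational, let $0<\eta\le\eta_0$, and let $C_3$ be any sufficiently large constant. Consider the problem of approximating $V_N$ to within $\varepsilon$ under \eqref{eq:weak}, where the depth $N\ge(S/\varepsilon)^{C_3}$ is given in unary. It can be solved in randomised polynomial time if $H=1/2$, and it is PSPACE-hard if $H\ne1/2$.
\end{corollary}

\begin{proof}
A control for \eqref{eq:network} is an admissible piecewise constant control for \eqref{eq:state}, and its two costs differ by at most $S^Ch^H$. Thus $V_N\ge V-S^Ch^H$. If $H=1/2$, Lemma~\ref{lem:disc}(b) also gives $V_N\le V+S^Ch^{1/2}$, because the Brownian bridges between grid points are independent of the increments and cannot lower the discrete cost. Theorem~\ref{thm:mart} then applies.

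Let $H\ne1/2$, and choose $N$ so that $s_0$ and all break points of the hard instance lie on the grid. It suffices to implement the good control of Lemma~\ref{lem:value} from grid observations. The only quantity it uses that is not observed is $\zeta_{s_0}$. If the vertex $v^\nu$ is selected using an approximation $\widehat\zeta^\nu$, then $\EE\langle v^\nu,\zeta^\nu_{s_0}\rangle\ge\mu-2\,\EE|\widehat\zeta^\nu-\zeta^\nu_{s_0}|$. We construct an approximation with error $Ch^{H/2}$ in each coordinate.

With $\chi=H-1/2$, the prediction formula of Pipiras and Taqqu \cite[Theorem 7.1]{PiTa} states that
\[
\EE[B^H_t\mid\Ff_s]=B^H_s+\frac{\sin\pi\chi}{\pi}\int_0^sx^{-\chi}(s-x)^{-\chi}\int_s^t\frac{z^\chi(z-s)^\chi}{z-x}\,dz\,dB^H_x.
\]
Integrating against $c$ gives $\zeta_{s_0}=\int_0^{s_0}g\,dB^H$ with $g$ smooth on $(0,s_0)$. Put $\Delta(x)=\min\{x,s_0-x\}$ and $\chi_+=\max\{\chi,0\}$. For $0<y<1$ we have
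\[
\int_0^1\frac{z^\chi}{z+y}\,dz\le Cy^{\chi-\chi_+},\qquad \int_0^1\frac{z^\chi}{(z+y)^2}\,dz\le Cy^{\chi-1}.
\]
Differentiating $g$ therefore gives $|g'|\le C\Delta^{-1-\chi_+}$.

Let $g_N$ equal, on each cell, the value of $g$ at the midpoint, and put $\widehat\zeta=\int_0^{s_0}g_N\,dB^H$. The difference $g-g_N$ is the integral over $x$ of $\pm g'(x)$ times the indicator of the interval between $x$ and its nearest grid point. That interval has length at most $\min\{h,\Delta(x)\}$. By Minkowski's inequality, each coordinate of $\zeta_{s_0}-\widehat\zeta$ has $L^2$ norm at most
\[
\int_0^{s_0}|g'|\min\{h,\Delta\}^H\,dx\le Ch^{H/2}\int_0^{s_0}\Delta^{H/2-1-\chi_+}\,dx\le Ch^{H/2},
\]
since $H/2>\chi_+$. For polynomially large $N$, both conclusions of Lemma~\ref{lem:value} thus hold for $V_N$, and the proof of Theorem~\ref{thm:main} applies.
\end{proof}

\begin{remark}[Deterministic parameters]
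For deterministic $u$, the noise contributes only an additive constant to \eqref{eq:cost}. The restricted problem is therefore the same for all drivers, and it is NP-hard. To see this, take $\cU=[0,1]^d$, $D=d^{-1}I\,\mathbf 1_{[0,1/2)}$, and let $A$ be minus a graph Laplacian on $[1/2,1]$, with all other coefficients zero. The optimum is then a constant minus the maximum cut divided by $8d^2$. Allowing feedback turns this NP-hard problem into a tractable one at $H=1/2$, and into a PSPACE-complete one at every other rational $H$.
\end{remark}

\section{Conclusions}\label{sec:conclusion}

For constrained linear quadratic control with weak drift and nondegenerate Gaussian Volterra noise, the martingale property separates randomised polynomial time from PSPACE-completeness. Under standard complexity assumptions, the difficulty of adapted fractional control is thus intrinsic. It cannot be removed in general by a maximum principle, a Markovian lift or a larger class of network policies.

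The result is a worst case statement in growing dimension, and the polynomial exponents in the reduction are large. The hard instances have indefinite costs, so they do not conflict with convergence theorems under strong convexity such as that of \cite{HX}. Our argument does not decide the complexity of the problem for convex costs, or when the control set is a box or a Euclidean ball.

\end{document}
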